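\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An elementary proof of the limit theorems for\\ exogeneity tests with censored durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a right censored duration $T$, observed along with a categorical treatment, instrument and covariate vector. Crommen, Florens and Van Keilegom (2025) test whether the treatment is exogenous by comparing a conditional and a pooled Kaplan-Meier estimator, both computed from estimated ranks. Their main theorem is a uniform linear expansion of the difference. We give a short proof of this expansion and of the resulting limit laws. The pooled estimator is handled by a deterministic inequality, which also improves its rate from $o_p(n^{-1/2})$ to $O_p(n^{-1})$. The conditional estimator is exactly an average of P-P plots of ordinary Kaplan-Meier estimators. No empirical process with estimated arguments is needed, and the follow-up time need not have a density. We also make explicit a continuity condition that the original statement leaves tacit, and prove that it is necessary and sufficient for the expansion.
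\end{abstract}

\section{Introduction}

Suppose that we wish to learn how a treatment $Z$ affects a duration $T$, which may be censored from the right. If $Z$ is exogenous, survival curves can be compared directly. If it is not, one needs an instrument $W$ and typically faces an inverse problem. A test of exogeneity helps to decide between these two analyses.

\cite{CFV}, henceforth CFV, construct such tests in the model
\begin{equation}\label{model}
T=\varphi(X,Z,U),
\end{equation}
with covariates $X$, a uniform error $U$ satisfying $U\indep W\mid X$, and $\varphi$ strictly increasing in its last argument. They show that, if \eqref{model} is identified, $Z\indep U\mid X$ holds exactly when the conditional rank $V_T=F_{T\mid X,Z}(T\mid X,Z)$ is independent of $(X,W)$. This extends to censored data the approach of \cite{FFV}. The ranks are estimated by Kaplan-Meier within the strata defined by $(X,Z)$. A second round of Kaplan-Meier estimation then gives their distribution, both given $(X,W)$ and in the pooled sample. The main theorem of CFV linearizes the difference $\widehat D$ between these two estimates.

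The proof in CFV, which is the only one we know of, treats the estimated ranks as perturbations of the true ones. It has four steps: an equicontinuity argument for indicators containing an estimated distribution function, a Taylor expansion combined with the quantile representation of \cite{LS}, a bound on a remainder integral through two nested partitions, and a calculation showing that the influence terms of the pooled estimator cancel.

We replace these steps by two observations that involve no approximation. First, the error of a Kaplan-Meier estimator is the integral of a monotone weight against a function $B$ that is additive over observations. For the estimated ranks of a single stratum, $B$ is a sawtooth that returns to zero at every event. Summing over the strata shows that the pooled estimator is uniform up to order $n^{-1}$. Second, replacing follow-up times by estimated ranks does not change the risk set of any event within a cell defined by $(X,W,Z)$. The estimator in a cell is therefore one ordinary Kaplan-Meier estimator composed with the inverse of another. On the scale of the true ranks, the latter estimates the identity map, so that it can be inverted in one line.

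The tools behind these observations are classical. The integral identity is the Duhamel equation \citep{Gill}, which \cite{BLM} also use to obtain finite-sample bounds, and $B$ is a rescaled residual of the self-consistency equation of \cite{Efron}. The inversion argument follows \cite{Vervaat} and \cite{DG}. P-P plots of a subsample against the combined sample go back to \cite{PS}, and two censored samples are treated by \cite{LTW}. For uncensored data, \cite{BK} characterize convergence of the P-P process in $L^1$. The expansion of the ordinary Kaplan-Meier estimator is due to \cite{BC} and \cite{LS}; we include a proof because it follows quickly from the same identity. What appears to be new is the sawtooth bound, the resulting proof, and the exact condition under which the expansion of CFV holds.

Section \ref{sectests} recalls the test statistics. Section \ref{secdist} states the results and compares our assumptions with the original ones, and Section \ref{secconc} concludes. The two theorems are proved in Appendices \ref{applemmas} and \ref{appmain}. Appendix \ref{appass} only concerns the comparison of assumptions.

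\section{The test statistics}\label{sectests}

The data are $n$ independent copies of $(Y,\Delta,X,W,Z)$, where $Y=\min\{T,C\}$ and $\Delta=\one(T\le C)$ for a censoring time $C$. Put $V_C=F_{T\mid X,Z}(C\mid X,Z)$ and $V=F_{T\mid X,Z}(Y\mid X,Z)=\min\{V_T,V_C\}$. The hypothesis of interest is
$$H_0: V_T\indep (X,W).$$
Model \eqref{model} serves to interpret $H_0$ and plays no part in what follows. We keep the two basic assumptions of CFV:
\begin{enumerate}[leftmargin=3.5em]
\item[(A1)] Each of $X$, $W$ and $Z$ has finite support.
\item[(A2)] $C\indep (T,W)\mid X,Z$.
\end{enumerate}
A \emph{stratum} is a value $s=(x,z)$ of positive probability, a \emph{cell} is a value $c=(x,w,z)$ of positive probability, and a \emph{group} $g$ is either of these. When $c$ and $s$ appear together, $s$ is the stratum containing $c$. We write $p_g$ for the probability of $g$, $i\in g$ if observation $i$ belongs to $g$, and $n_g$ for the number of such observations. The number of strata is $d_{x,z}$. Further, $p_{x,w}=\Prob(X=x,W=w)$ and $\mathcal R_{X,W}=\{(x,w):p_{x,w}>0\}$. For fixed $(x,w)$, the sum $\sum_z$ runs over the cells $c=(x,w,z)$, and $n_{x,w}=\sum_z n_c$.

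\subsection{Estimation}

Take any finite list of pairs $(a_i,\delta_i)\in[0,\infty)\times\{0,1\}$, and call $i$ an \emph{event} if $\delta_i=1$. The Kaplan-Meier estimator of the list is
\begin{equation}\label{KM}
\widehat F(v)=1-\prod_{u\le v}\left(1-\frac{N(u)-N(u-)}{R(u)}\right),\quad N(u)=\sum_i\delta_i\one(a_i\le u),\quad R(u)=\sum_i\one(a_i\ge u),
\end{equation}
where the product is over the jumps of $N$.

Let $\widehat F_{T\mid X,Z}(\cdot\mid s)$ be the estimator \eqref{KM} of $(Y_i,\Delta_i)_{i\in s}$. The estimated ranks are $\widehat V_i=\widehat F_{T\mid X,Z}(Y_i\mid X_i,Z_i)$. Let $\widehat F_{\widehat V_T}$ be the estimator \eqref{KM} of the pooled list $(\widehat V_i,\Delta_i)_{i\le n}$, and $\widehat F_c$ that of $(\widehat V_i,\Delta_i)_{i\in c}$. Define
$$
\widehat F_{\widehat V_T\mid X,W}(v\mid x,w)=\sum_z\frac{n_c}{n_{x,w}}\widehat F_c(v),\qquad
\widehat D(v,x,w)=\widehat F_{\widehat V_T\mid X,W}(v\mid x,w)-\widehat F_{\widehat V_T}(v).
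$$
Given $\gamma\in(0,1)$, an interval $\I\subseteq[0,1-\gamma]$ and weights $\widehat\pi(x,w)$, the statistics of CFV are
\begin{align*}
T_n^{KS}&=\sqrt n\sup_{\I\times\mathcal R_{X,W}}|\widehat D|,\\
T_n^{CM}&=n\sum_{(x,w)\in\mathcal R_{X,W}}\widehat\pi(x,w)\int_{\I}\widehat D^2(v,x,w)\,d\widehat F_{\widehat V_T\mid X,W}(v\mid x,w).
\end{align*}

\section{Distribution of test statistics}\label{secdist}

The remaining assumptions of CFV read as follows:
\begin{enumerate}[leftmargin=3.5em]
\item[(A3)] In each cell, $F_{Y\mid X,W,Z}(\cdot\mid c)$ has two bounded continuous derivatives, and $\Prob\big(Y>F_{T\mid X,Z}^{-1}(1-\gamma\mid s)\mid c\big)>0$. Also, $T$ has a density in each stratum, and for some constant $K$, $f_{Y\mid X,W,Z}(y\mid c)\le Kf_{T\mid X,Z}(y\mid s)$ whenever $F_{T\mid X,Z}(y\mid s)\le1-\gamma$.
\item[(A4)] Each weight $\widehat\pi(x,w)$ converges almost surely to a constant $\pi(x,w)$.
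\end{enumerate}
Instead of (A3), we only use the following consequence of it (see Proposition \ref{propass}):
\begin{enumerate}[leftmargin=3.5em]
\item[(B1)] $F_{T\mid X,Z}(\cdot\mid s)$ is continuous for each stratum, and $\Prob(V>1-\gamma\mid c)>0$ for each cell.
\end{enumerate}
For a group $g$, let
$$F_g(v)=1-S_g(v)=\Prob(V_T\le v\mid g),\qquad d\Lambda_g=dF_g/S_g,\qquad H_g(v)=\Prob(V\ge v\mid g),$$
and, with $\int_t^v$ always denoting an integral over $(t,v]$,
$$
\eta_{i,g}(v)=\one(i\in g)\left[\frac{\Delta_i\one(V_i\le v)}{H_g(V_i)}-\int_0^v\frac{\one(V_i\ge u)}{H_g(u)}\,d\Lambda_g(u)\right].
$$
Under (B1), $V_T$ is uniform in every stratum, so that $F_s(v)=v$ on $[0,1]$. Fix a version $p_{W\mid V_T,X,Z}(w\mid v,x,z)\in[0,1]$ of $\Prob(W=w\mid V_T=v,X=x,Z=z)$. By Bayes' rule, $F_c$ has the density
$$f_c(v)=\frac{p_s}{p_c}\,p_{W\mid V_T,X,Z}(w\mid v,x,z),\qquad 0\le v\le1,$$
which is bounded by $L=\max_c p_s/p_c$. Hence $F_c$ is $L$-Lipschitz on $\mathbb R$, and so is the function
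$$h\mapsto\rho_c(v,h)=F_c(v+h)-F_c(v)-hf_c(v).$$

The expansion of CFV evaluates $p_{W\mid V_T,X,Z}$ at every $v\in\I$, although a conditional probability is only determined almost everywhere. The statement therefore presupposes a suitable version. The precise requirement is:
\begin{enumerate}[leftmargin=3.5em]
\item[(B2)] For each cell and each $\epsilon>0$, $\ \sup_{v\in\I,\,v\ge\epsilon}|\rho_c(v,h)|=o(|h|)$ as $h\to0$.
\end{enumerate}
This holds whenever $p_{W\mid V_T,X,Z}$ is continuous in $v$ on $(0,b)$ for some $b>1-\gamma$. We show in Section \ref{secass} that the expansion is false whenever (B2) fails, so that no generality is lost by assuming it.

\subsection{Limiting distributions}

The conclusions of the next two results are those of Theorems 1 and 2 of CFV.

\begin{theorem}\label{TH1}
Assume (A1), (A2), (B1) and (B2). Then, uniformly in $(v,x,w)\in\I\times\mathcal R_{X,W}$,
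\begin{equation}\label{expansion}
\widehat D(v,x,w)=n^{-1}\sum_{i=1}^n\frac{\omega_i(v,x,w)}{p_{x,w}}+F_{V_T\mid X,W}(v\mid x,w)-v+o_p(n^{-1/2}),
\end{equation}
where
\begin{align*}
\omega_i(v,x,w)=\sum_z\Big\{&S_c(v)\eta_{i,c}(v)-p_{W\mid V_T,X,Z}(w\mid v,x,z)(1-v)\eta_{i,s}(v)\\
&+\one(i\in c)\big[F_c(v)-F_{V_T\mid X,W}(v\mid x,w)\big]\Big\}.
\end{align*}
\end{theorem}

Only the term $z=Z_i$ contributes to $\omega_i$, which is how CFV write it. Without using (B2), the proof also gives
\begin{equation}\label{fast}
\sup_{0\le v\le1-\gamma}\big|\widehat F_{\widehat V_T}(v)-v\big|=O_p(n^{-1}),
\end{equation}
where CFV obtain $o_p(n^{-1/2})$. The order $n^{-1}$ cannot be improved, since $\widehat F_{\widehat V_T}$ is a step function with at most $n$ jumps.

\begin{theorem}\label{TH2}
Assume in addition (A4) and $H_0$. Then $\sqrt n\,\widehat D$ converges weakly in $\ell^\infty(\I\times\mathcal R_{X,W})$ to a centered Gaussian process $\mathbb G$ with the same covariance function as $\omega_1(v,x,w)/p_{x,w}$. Furthermore,
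$$
T_n^{KS}\xrightarrow{d}\sup_{\I\times\mathcal R_{X,W}}|\mathbb G|
\qquad\text{and}\qquad
T_n^{CM}\xrightarrow{d}\sum_{(x,w)\in\mathcal R_{X,W}}\pi(x,w)\int_{\I}\mathbb G^2(v,x,w)\,dv.
$$
\end{theorem}

\subsection{Comparison of the assumptions}\label{secass}

\begin{proposition}\label{propass}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] Under (A3), condition (B1) holds, and on $[0,1-\gamma]$ the functions $\eta_{i,c}$ and $\eta_{i,s}$ are the functions $\zeta_i(\cdot,x,w,z)$ and $\xi_i(\cdot,x,z)$ of CFV.
\item[(ii)] Under (B1), if \eqref{expansion} holds uniformly on $\I\times\mathcal R_{X,W}$, then (B2) holds.
\item[(iii)] There is a distribution satisfying (A1)--(A3) and $H_0$ for which $\sqrt n\,\widehat D$ has a non-normal limit at some point.
\end{itemize}
\end{proposition}

By (i) and (ii), Theorem \ref{TH1} contains every case in which the expansion stated by CFV is true, and Theorem \ref{TH2} applies to all such cases under $H_0$. By (iii), neither conclusion follows from (A1)--(A4) and $H_0$ alone.

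The omission is harmless when $f_{T\mid X,Z}$ is continuous and positive on $\{0<F_{T\mid X,Z}<1\}$, which is the usual setting for quantile expansions such as the one CFV apply. Indeed, with $Q=F^{-1}_{T\mid X,Z}(\cdot\mid s)$, Assumption (A2) gives
$$S_c(v)=(1-v)\,\frac{\Prob(Y>Q(v)\mid c)}{\Prob(Y>Q(v)\mid s)}.$$
Under (A3) this is then continuously differentiable on $(0,b)$ for some $b>1-\gamma$, so that (B2) holds for the continuous version.

Dropping (A3) also has some practical value. The Monte Carlo design of CFV combines a lognormal structural function with exponential censoring. As $y\downarrow0$, $f_{T\mid X,Z}$ then tends to zero while $f_{Y\mid X,W,Z}$ does not. That design thus violates (A3), but it satisfies (B1) and (B2).

\section{Conclusion and future research}\label{secconc}

With categorical conditioning variables, the effect of estimating the ranks can be described exactly. It makes the pooled Kaplan-Meier estimator uniform up to a discretization error, and it acts as a change of time within each cell. The limit theory of the tests then reduces to that of the ordinary Kaplan-Meier estimator. Both facts rely on the ranks being estimated within finitely many disjoint strata, so continuous covariates or treatments would call for another argument. We have not studied local alternatives or the bootstrap. Since Lemmas \ref{lemKM} and \ref{lempool} below are deterministic, they may be useful for those questions as well.

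\appendix
\section*{Appendices}

Assumptions (A1), (A2) and (B1) are in force in Appendices \ref{applemmas} and \ref{appmain}. By (B1), we can fix $b\in(1-\gamma,1)$ with $S_g(b)\ge H_g(b)>0$ for all groups $g$. For a function $A$ on a bounded interval, write $\|A\|$ for the supremum norm and $\osc(A,\delta)=\sup_{|u-v|\le\delta}|A(u)-A(v)|$. A sequence of processes $A_n$ is \emph{C-tight} if $\|A_n\|=O_p(1)$ and
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Prob\big(\osc(A_n,\delta)>\epsilon\big)=0\quad\text{for all }\epsilon>0.$$
Together with convergence of the finite-dimensional distributions, this implies weak convergence in $\ell^\infty$ \citep[Theorems 1.5.4 and 1.5.7]{VW}.

We use Donsker's theorem in the following form. \emph{If $M_1,M_2,\dots$ are i.i.d., uniformly bounded, nondecreasing and right-continuous processes on $[0,b]$ with continuous mean $\mu$, then $n^{-1/2}\sum_{i\le n}(M_i-\mu)$ is C-tight.} This is a case of the bracketing central limit theorem \citep[Theorem 2.5.6]{VW}: since $\mathbb E[M_1(v)-M_1(u)]^2$ is at most a constant times $|\mu(v)-\mu(u)|$, $O(\epsilon^{-2})$ brackets $[M_1(u),M_1(v)]$ of size $\epsilon$ suffice.

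Finally, for a left-continuous $\phi$ and a right-continuous $B$, both of bounded variation, integration by parts reads
\begin{equation}\label{parts}
\int_t^v\phi\,dB=\phi(v)[B(v)-B(t)]-\int_{[t,v)}[B(u)-B(t)]\,d\phi(u).
\end{equation}

\section{Technical lemmas}\label{applemmas}

The first two lemmas involve no probability.

\begin{lemma}\label{lemKM}
Let $\widehat F$, $N$ and $R$ be as in \eqref{KM}.
\begin{itemize}
\item[(i)] Let $\psi\ge0$ be nondecreasing, with $\psi(a_j)<\psi(a_i)$ whenever $a_j<a_i$ and $\delta_i=1$. Then the Kaplan-Meier estimator of the list $(\psi(a_i),\delta_i)$ is $v\mapsto\int\one(\psi(u)\le v)\,d\widehat F(u)$, and its value at $\psi(a_j)$ is $\widehat F(a_j)$.
\item[(ii)] Suppose that there is no event at $0$. For a continuous distribution function $F=1-S$ with $F(0)=0$, put
$$B(v)=\int_0^v\frac{dN}{S}-\int_0^vR\,d\Big(\frac1S\Big),\qquad J(u)=\frac{1-\widehat F(u-)}{R(u)}.$$
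If $R(v)S(v)>0$, then $J$ is nondecreasing on $[0,v]$ with values in $[0,1/R(v)]$, and
\begin{equation}\label{duhamel}
\widehat F(v)-F(v)=S(v)\int_0^vJ\,dB=S(v)\left[J(v)B(v)-\int_{[0,v)}B\,dJ\right].
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) For every event $i$ and every $j$, we have $\psi(a_j)\ge\psi(a_i)$ if and only if $a_j\ge a_i$. The events therefore keep their order, their ties and their risk sets. The factors in \eqref{KM} are unchanged, and the factor located at $a_i$ moves to $\psi(a_i)$. Both claims follow.

(ii) For $u<v$ we have $R(u+)\le R(u)-[N(u)-N(u-)]$, so that
$$J(u+)=J(u)\,\frac{R(u)-[N(u)-N(u-)]}{R(u+)}\ge J(u).$$
As $J$ is a left-continuous step function, it is nondecreasing. Next, $\widehat S=1-\widehat F$ satisfies $d\widehat S=-J\,dN$ and $\widehat S(u-)=J(u)R(u)$. The product rule gives $d(\widehat S/S)=-J\,dB$. Integrate this over $(0,v]$ and apply \eqref{parts}.
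\end{proof}

\begin{lemma}\label{lempool}
Suppose that the uncensored follow-up times within each stratum are distinct. Then, for all $v\in[0,1)$ with $v\le\max_i\widehat V_i$,
$$\big|\widehat F_{\widehat V_T}(v)-v\big|\le\frac{d_{x,z}}{\#\{i:\widehat V_i\ge v\}}.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemKM}(ii) to the pooled list $(\widehat V_i,\Delta_i)_{i\le n}$ with $S(u)=1-u$. Since $N$ and $R$ are sums over observations, $B=\sum_sB_s$, where $B_s$ is computed from stratum $s$ alone.

Fix $s$, and let $r_1,\dots,r_m$ be the sizes of its risk sets at its successive events. By \eqref{KM}, the estimated ranks $v_1<\dots<v_m$ of these events satisfy
$$v_k-v_{k-1}=\frac{1-v_{k-1}}{r_k},\qquad v_0=0.$$
All estimated ranks in the stratum belong to $\{v_0,\dots,v_m\}$. The number of them that are at least $u$ equals $r_k$ for $u\in(v_{k-1},v_k]$, and zero for $u>v_m$. For $u\in(v_{k-1},v_k]$ with $u<1$, the continuous part of $B_s$ therefore decreases over $(v_{k-1},u]$ by
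$$r_k\left(\frac1{1-u}-\frac1{1-v_{k-1}}\right)=\frac{u-v_{k-1}}{v_k-v_{k-1}}\cdot\frac1{1-u}.$$
At $u=v_k$, this is exactly the size $1/(1-v_k)$ of the upward jump of $B_s$. So $B_s$ returns to zero at every $v_k<1$ and vanishes after $v_m$, and $-1/(1-u)\le B_s(u)\le0$ on $[0,1)$.

It follows that $-d_{x,z}\le(1-v)B(u)\le0$ for all $u\le v$. After multiplication by $S(v)=1-v$, the two terms on the right of \eqref{duhamel} thus have opposite signs, and each has absolute value at most $d_{x,z}/R(v)$.
\end{proof}

For a group $g$, let $\widetilde F_g$ be the Kaplan-Meier estimator of $(V_i,\Delta_i)_{i\in g}$, which is based on the \emph{true} ranks, and put $e_g=\widetilde F_g-F_g$ on $[0,b]$. Note that $e_g(0)=0$ almost surely. The next lemma is the classical expansion for independent observations.

\begin{lemma}\label{lemclassical}
For every group $g$, the process $\eta_{i,g}$ is bounded and centered on $[0,b]$, the sequence $\sqrt n\,e_g$ is C-tight, and
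$$e_g(v)=\frac{S_g(v)}{np_g}\sum_{i=1}^n\eta_{i,g}(v)+o_p(n^{-1/2})\quad\text{uniformly in }v\in[0,b].$$
\end{lemma}

\begin{proof}
Given $g$, the rank $V_T$ is continuously distributed and, by (A2), independent of $V_C$. Hence $\Delta=\one(V_T\le V_C)$ almost surely, and on $[0,b]$,
\begin{equation}\label{hazard}
H_g(u)=S_g(u)\Prob(V_C\ge u\mid g),\qquad \Prob(V\in du,\Delta=1\mid g)=H_g(u)\,d\Lambda_g(u).
\end{equation}
Apply Lemma \ref{lemKM}(ii) to $(V_i,\Delta_i)_{i\in g}$ with $S=S_g$. Then
$$B(v)=\int_0^v\frac{dN-R\,d\Lambda_g}{S_g},\qquad\sum_{i=1}^n\eta_{i,g}(v)=\int_0^v\frac{dN-R\,d\Lambda_g}{H_g}.$$
By \eqref{hazard}, each of these is the difference of two sums of i.i.d.\ bounded monotone processes with a common continuous mean. Both are therefore centered, and C-tight after division by $\sqrt n$.

By the Glivenko-Cantelli theorem, $R/n\to p_gH_g$ uniformly. So \eqref{duhamel} gives $\|e_g\|\le2\|B\|/R(b)=o_p(1)$, and consequently $\phi=nJ-S_g/(p_gH_g)$ satisfies $\|\phi\|=o_p(1)$. Both terms of $\phi$ are left-continuous and nondecreasing, so that its total variation $\mathrm{TV}(\phi)$ is $O_p(1)$. By \eqref{duhamel}, the remainder in the claimed expansion is $n^{-1}S_g(v)\int_0^v\phi\,dB$. Cutting $(0,v]$ into $k$ equal pieces and using \eqref{parts} on each, we get
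$$\sup_{v\le b}\left|n^{-1/2}\int_0^v\phi\,dB\right|\le\big[k\|\phi\|+\mathrm{TV}(\phi)\big]\osc(n^{-1/2}B,\,b/k).$$
Letting $n\to\infty$ and then $k\to\infty$ shows that the left side is $o_p(1)$. This proves the expansion, and C-tightness of $\sqrt n\,e_g$ follows because $S_g$ is continuous.
\end{proof}

\begin{lemma}\label{lemcell}
Almost surely, $\widehat V_i=\widetilde F_s(V_i)$ for all $i\in s$. Moreover, for every cell $c$,
$$\widehat F_c(v)=F_c\big(v-e_s(v)\big)+e_c(v)+o_p(n^{-1/2})\quad\text{uniformly in }v\in[0,1-\gamma].$$
\end{lemma}

\begin{proof}
Since $V_T$ is continuously distributed, almost surely no uncensored $V_i$ is tied with another $V_j$. Lemma \ref{lemKM}(i), applied to $(Y_i,\Delta_i)_{i\in s}$ with $\psi=F_{T\mid X,Z}(\cdot\mid s)$, then gives the first claim.

The function $\widetilde F_s$ jumps at every event of the stratum. We can therefore apply Lemma \ref{lemKM}(i) again, now to $(V_i,\Delta_i)_{i\in c}$ with $\psi=\widetilde F_s$. This yields the exact formula
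\begin{equation}\label{PP}
\widehat F_c(v)=\widetilde F_c(q-)=F_c(q)+e_c(q-),\qquad q=q(v)=\inf\{u:\widetilde F_s(u)>v\}.
\end{equation}
Here we work on the event $\widetilde F_s(b)>1-\gamma$, whose probability tends to one and on which $0<q\le b$ for all $v\le1-\gamma$. As $F_s$ is the identity, the inequalities $\widetilde F_s(q-)\le v\le\widetilde F_s(q)$ say that
$$e_s(q-)\le v-q\le e_s(q).$$
In particular, $|q-v|\le\|e_s\|=o_p(1)$. By C-tightness, $e_g(q)$ and $e_g(q-)$ then equal $e_g(v)+o_p(n^{-1/2})$ for $g\in\{s,c\}$, uniformly in $v$. The last display now gives $q=v-e_s(v)+o_p(n^{-1/2})$. Substitute this in \eqref{PP} and recall that $F_c$ is Lipschitz.
\end{proof}

\section{Main proofs}\label{appmain}

\subsection{Proof of Theorem \ref{TH1}}

With probability tending to one, $\widetilde F_s(b)>1-\gamma$ for all $s$, in which case $V_i\ge b$ implies $\widehat V_i>1-\gamma$. For all $v\le1-\gamma$, the denominator in Lemma \ref{lempool} is then at least $\#\{i:V_i\ge b\}=n[\Prob(V\ge b)+o_p(1)]$. The hypothesis of that lemma holds almost surely by (B1). This proves \eqref{fast}.

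Fix $(x,w)$ and abbreviate $\bar F=F_{V_T\mid X,W}(\cdot\mid x,w)$. By definition,
$$
\widehat F_{\widehat V_T\mid X,W}(\cdot\mid x,w)-\bar F=\sum_z\frac{n_c}{n_{x,w}}\big(\widehat F_c-F_c\big)+\frac1{n_{x,w}}\sum_zn_c\big(F_c-\bar F\big).
$$
Uniformly on $[0,1-\gamma]$, Lemma \ref{lemcell} gives
$$\widehat F_c(v)-F_c(v)=e_c(v)-f_c(v)e_s(v)+\rho_c\big(v,-e_s(v)\big)+o_p(n^{-1/2})=O_p(n^{-1/2}).$$
Also, $\sum_zn_c(F_c-\bar F)=\sum_z(n_c-np_c)(F_c-\bar F)=O_p(n^{1/2})$. We may therefore replace $n_c/n_{x,w}$ by $p_c/p_{x,w}$ in the first sum, and $1/n_{x,w}$ by $1/(np_{x,w})$ in front of the second. Inserting Lemma \ref{lemclassical} and \eqref{fast}, we obtain
\begin{equation}\label{general}
\widehat D(v,x,w)=n^{-1}\sum_{i=1}^n\frac{\omega_i(v,x,w)}{p_{x,w}}+\bar F(v)-v+\sum_z\frac{p_c}{p_{x,w}}\rho_c\big(v,-e_s(v)\big)+o_p(n^{-1/2}),
\end{equation}
uniformly on $[0,1-\gamma]$. So far, (B2) has not been used.

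Let $\epsilon>0$. By (B2), $\sqrt n\,\rho_c(v,-e_s(v))=o_p(1)$ uniformly over $v\in\I$ with $v\ge\epsilon$. For $v<\epsilon$, its absolute value is at most $L\sqrt n\,|e_s(v)|\le L\osc(\sqrt n\,e_s,\epsilon)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ removes the terms $\rho_c$ from \eqref{general}. \qed

\subsection{Proof of Theorem \ref{TH2}}

Under $H_0$ we have $\bar F(v)=v$. The $\omega_i$ are i.i.d., bounded and centered, so Theorem \ref{TH1} and the central limit theorem give the finite-dimensional limits. By the previous proof, $\sqrt n\,\widehat D(\cdot,x,w)$ is, up to $o_p(1)$ uniformly on $\I$, a fixed linear combination of the processes
$$\sqrt n\,e_c,\qquad n^{-1/2}(n_c-np_c)(F_c-\bar F),\qquad f_c\sqrt n\,e_s.$$
The first two are C-tight. For the third, (B2) shows that on $\I\cap[\epsilon,1]$ the function $f_c$ is a uniform limit of the Lipschitz functions $[F_c(\cdot+h)-F_c]/h$, and hence uniformly continuous. On $[0,2\epsilon]$, the process is bounded by $L\osc(\sqrt n\,e_s,2\epsilon)$. Since $\epsilon$ is arbitrary, it is C-tight as well. This proves the weak convergence, and the continuous mapping theorem gives the limit of $T_n^{KS}$.

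For $T_n^{CM}$, note that $A_n=n\widehat D^2(\cdot,x,w)$ is C-tight on $\I$, and that
$$\delta_n=\sup_{0\le v\le1-\gamma}\big|\widehat F_{\widehat V_T\mid X,W}(v\mid x,w)-v\big|=o_p(1)$$
by the previous proof. Cutting $\I$ into $k$ equal intervals, we find
$$\left|\int_{\I}A_n(v)\,d\widehat F_{\widehat V_T\mid X,W}(v\mid x,w)-\int_{\I}A_n(v)\,dv\right|\le2\osc(A_n,1/k)+2k\|A_n\|\delta_n.$$
Letting $n\to\infty$ and then $k\to\infty$ shows that the left side is $o_p(1)$. Assumption (A4), Slutsky's lemma and the continuous mapping theorem finish the proof. \qed

\section{Proof of Proposition \ref{propass}}\label{appass}

(i) As $T$ has a density in each stratum, $F_{T\mid X,Z}$ is continuous. For $v\le1-\gamma$, integrate the density bound in (A3) over $\{y:F_{T\mid X,Z}(y\mid s)=v\}$ to get $\Prob(V=v\mid c)\le K\Prob(V_T=v\mid s)=0$. Therefore,
$$\Prob(V>1-\gamma\mid c)=\Prob(V\ge1-\gamma\mid c)\ge\Prob\big(Y>F^{-1}_{T\mid X,Z}(1-\gamma\mid s)\mid c\big)>0,$$
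which is (B1). For $g=c$ and $g=s$ respectively, CFV define $\zeta_i$ and $\xi_i$ as
$$\one(i\in g)\left[\int_0^v\frac{\one(V_i\ge u)\,dS_{V,1\mid g}(u)}{S_{V\mid g}(u)^2}+\frac{\Delta_i\one(V_i\le v)}{S_{V\mid g}(V_i)}\right],$$
where $S_{V\mid g}(u)=\Prob(V>u\mid g)$ and $S_{V,1\mid g}(u)=\Prob(V>u,\Delta=1\mid g)$. We have just seen that $S_{V\mid g}=H_g$ on $[0,1-\gamma]$, and $dS_{V,1\mid g}=-H_g\,d\Lambda_g$ by \eqref{hazard}. The expression thus equals $\eta_{i,g}(v)$.

\medskip
(ii) Suppose that (B2) fails in the cell $c_0=(x,w,z_0)$. Then there are $v_k\in\I$ with $v_k\to v^*>0$, and nonzero $h_k\to0$, such that $|\rho_{c_0}(v_k,h_k)/h_k|$ is bounded away from zero. Put $n_k=\lceil h_k^{-2}\rceil$ and, for the cells $c=(x,w,z)$,
$$\theta_{k,z}(t)=\frac{p_c}{p_{x,w}}\sqrt{n_k}\,\rho_c\big(v_k,t/\sqrt{n_k}\big).$$
These functions are $L$-Lipschitz and vanish at $0$. Along a subsequence, they converge locally uniformly to continuous functions $\theta_z$ with $\theta_z(0)=0$. Since $|h_k|\sqrt{n_k}\to1$, the function $\theta_{z_0}$ is nonzero at $1$ or at $-1$.

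By Lemma \ref{lemclassical}, along the sample sizes $n_k$ the variables $-\sqrt{n_k}\,e_{(x,z)}(v_k)$ converge jointly to centered normal variables $G_z$. These are independent, because $\eta_{1,s}\eta_{1,s'}=0$ for $s\ne s'$. They are nondegenerate, because $\eta_{1,s}(v^*)<0$ when $1\in s$ and $V_1\ge b$. If \eqref{expansion} held uniformly, comparison with \eqref{general} would give $\sum_z\theta_z(G_z)=0$ almost surely. By continuity, $\sum_z\theta_z(t_z)=0$ for all real $t_z$. Setting $t_z=0$ for $z\neq z_0$ gives $\theta_{z_0}\equiv0$, a contradiction.

\medskip
(iii) We let the hazards of $T$ and $C$ have jumps that cancel in the law of $Y$. Take $X$ constant, $W$ and $Z$ independent and uniform on $\{0,1\}$, $\gamma=1/4$ and $\I=[0,3/4]$. Let $C$ be independent of $(T,W,Z)$. With $\sigma=(-1)^{w+z}$, set for $t\ge0$
$$\Prob(T^3>t\mid c)=e^{-t-(t-1)_+}\Big[1+\frac\sigma2(1-e^{-t})\Big],\qquad\Prob(C^3>t)=e^{-t-\min\{t,1\}}.$$
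The first function is decreasing, since the logarithmic derivative of the bracket is at most $1/2$. For $y\ge0$ we get $\Prob(Y>y\mid c)=e^{-3y^3}[1+\sigma(1-e^{-y^3})/2]$, so that $F_{Y\mid X,W,Z}$ has two bounded continuous derivatives on $\mathbb R$ and never reaches $1$. The density of $Y^3$ in each cell is bounded, and that of $T^3$ in each stratum is at least $e^{-2t}$. Ratios of densities are unchanged by taking cube roots, so (A3) holds.

Averaging over $w$ gives $\Prob(T^3>t\mid s)=e^{-t-(t-1)_+}$. Solving for $e^{-t}$, we find
$$S_c(v)=(1-v)\Big[1+\frac\sigma2\Big(1-\max\big\{1-v,\sqrt{(1-v)/e}\,\big\}\Big)\Big].$$
The average of this over $z$ is $1-v$, so $H_0$ holds. However, each $F_c$ has unequal one-sided derivatives at $v_0=1-1/e\in\I$. By \eqref{general} and Lemma \ref{lemclassical},
$$\sqrt n\,\widehat D(v_0,x,w)\xrightarrow{d}G+\kappa_0|G_0|+\kappa_1|G_1|,$$
where $\kappa_0\kappa_1\ne0$, the vector $(G,G_0,G_1)$ is centered normal, and $G_0$ and $G_1$ are independent and nondegenerate as in (ii). After regressing $G$ on $(G_0,G_1)$, the limit becomes a sum of three independent variables, one of which has the form $\alpha G_0+\kappa_0|G_0|$. This variable is not constant, and it either has a fixed sign or has a density with a jump at zero. It is therefore not normal. By the theorem of \cite{Cramer}, a sum of independent variables is normal only if each summand is normal or constant. Hence the limit is not normal. \qed

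\end{document}
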